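# Screened Zeroth-Order Proximal Method: When Function Values Are as Good as Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order (ZO) variance-reduced methods have a cheap random-direction estimator and an expensive coordinate estimator at their disposal. Existing methods decide where to use each before seeing any function value. We let the cheap estimator select the components on which the expensive one is spent, and we determine how much this can gain.

Suppose that the gradient differences of the $n$ components are $L$-Lipschitz in $q$-th mean, $1\le q\le 2$. Put $s=\min\{n,1+\sigma^2/\epsilon\}$ and $T_\epsilon=L\Delta/\epsilon$, where $\sigma^2$ is the gradient variance and $\Delta$ is the initial gap. Our method, ZO-PSCREEN, finds an $\epsilon$-accurate point of a nonconvex composite problem in $\mathbb R^d$ with
$$O\big(ds+(s^{1/q}+d\sqrt s)\,T_\epsilon\big)$$
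function values. We prove that this is optimal whenever $d$ exceeds a squared logarithm of the other parameters. In the same range, methods that fix their minibatches in advance have complexity $\Theta(ds+ds^{1/q}T_\epsilon)$, and first-order methods have complexity $\Theta(s+s^{1/q}T_\epsilon)$. Thus for every $q<2$ there is a polynomial range of dimensions in which function values and gradients have the same query complexity up to a constant.

**Keywords:** Zeroth-order methods, Nonconvex optimization, Variance reduction, Adaptive sampling, Oracle lower bounds

## 1 Introduction

We study the black-box composite problem
$$\min_{x\in\mathbb R^d}F(x)=f(x)+h(x),\qquad f(x)=\frac1n\sum_{i=1}^nf_i(x).\tag{1}$$
Each $f_i$ is differentiable and may be nonconvex, and $h$ is a known proper closed convex function. A stochastic zeroth-order (SZO) call returns one value $f_i(x)$. A proximal oracle (PO) call evaluates the proximal map of $h$.

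Ghadimi and Lan (2013) showed that two-point estimates give the rate of stochastic gradient descent multiplied by $d$. Variance reduction was brought to this setting by Liu et al (2018), Fang et al (2018) and Ji et al (2019), and to problem (1) by Huang et al (2019). Kazemi and Wang (2024) analyzed ZO-PSVRG+ and ZO-PSPIDER+ for arbitrary minibatch sizes. They use a random estimator (RandSGE), which costs $O(1)$ calls, and a coordinate estimator (CoordSGE), which costs $2d$ calls. The best of these bounds equal $d$ times the corresponding first-order bound. Xia and Yuan (2026) proved that this factor is necessary for the stochastic gradient rate when only the mean is smooth.

In all these methods the sequence of queried components is independent of the observed values. We call such methods *oblivious*. With function values, however, the size of a gradient difference can be estimated about $d$ times more cheaply than the difference itself. This suggests a question: *If RandSGE decides which components receive CoordSGE, how much of the factor $d$ can be removed?*

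The answer depends on how unevenly the curvature is spread over the components. We measure this by the exponent $q\in[1,2]$ in
$$\Big(\frac1n\sum_{i=1}^n\|\nabla f_i(x)-\nabla f_i(y)\|^q\Big)^{1/q}\le L\|x-y\|.\tag{2}$$
The case $q=2$ is mean-squared smoothness. A smaller $q$ lets a few components carry most of the change in the gradient, and these components may vary from place to place. Fradin et al (2025) studied this condition for streaming first-order methods with $q>1$, and the streaming gradient rate in Table 1 is the finite-variance case of their bounds. Replacing gradients by CoordSGE multiplies that rate by $d$. We know of no better earlier ZO bound under (2).

**Table 1:** Calls needed for an $\epsilon$-accurate point. In the first two rows $L$ is a Lipschitz constant of every $\nabla f_i$, which can be $n^{1/q}$ times the constant in (2). Those two rows show leading terms only.

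| Method | Smoothness | Oracle | Complexity |
|---|---|---|---|
| ZO-PSVRG+ (Kazemi and Wang 2024) | individual | values | $O(ds^{2/3}T_\epsilon)$ |
| ZO-PSPIDER+ (Kazemi and Wang 2024) | individual | values | $O(d\sqrt s\,T_\epsilon)$ |
| Best oblivious method (Corollary 6) | (2) | values | $\Theta(ds+ds^{1/q}T_\epsilon)$ |
| **ZO-PSCREEN, optimal (Corollary 6)** | (2) | values | $\Theta(ds+(s^{1/q}+d\sqrt s)T_\epsilon)$ |
| Best first-order method | (2) | gradients | $\Theta(s+s^{1/q}T_\epsilon)$ |

## 2 Main Contributions

1) We give a proximal method in which the cost $s^{1/q}$ of finding the influential components is added to the cost $d\sqrt s$ of measuring them. It uses a stepsize of order $1/L$ and $O(T_\epsilon)$ PO calls, and its bound has no logarithmic factor. Under the Polyak–Łojasiewicz (PL) condition it converges linearly without restart.

2) We prove a matching lower bound for all randomized algorithms with exact function values. The algorithms may query anywhere and revisit any component.

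3) We prove that oblivious methods pay the full factor $d$, whatever their estimator, minibatch size or stepsize. The improvement therefore cannot come from a better analysis of an existing method.

Several ingredients come from earlier work. Selection by a cheap measurement, followed by inverse-probability weighting, is two-phase sampling (Neyman 1938; Horvitz and Thompson 1952). Katharopoulos and Fleuret (2018) used cheap scores in this way for first-order training. Our reference points are nested as in Zhou et al (2018) and arranged as in the binary counter of Dwork et al (2010). Truncated means under low moments are standard (Bubeck et al 2013).

The lower bounds follow the chain method of Carmon et al (2020) and Arjevani et al (2023). Links owned by a random component appear in Zhou (2026) and Dorn (2026), and links spread over all components appear in Peng et al (2026), all for derivative oracles. Ordinary chains need more dimensions than links, which would exclude our main regime. We therefore use a hierarchical function that reuses coordinates, as Wu et al (2026) do for noiseless oracles. We give a self-contained version whose links can be divided among the components with bounded variance.

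## 3 Implications of the Proposed Analysis

The last two rows of Table 1 have the same order when
$$d\le\min\{s^{1/q-1/2},\ s^{1/q-1}T_\epsilon\}.$$
For example, let $q=1$, $L=\Delta=\sigma=1$ and $n\ge1/\epsilon$. The SZO complexity is then $\Theta(\epsilon^{-2}+d\epsilon^{-3/2})$. For $\log^2(1/\epsilon)\lesssim d\le\epsilon^{-1/2}$, both function values and gradients give $\Theta(\epsilon^{-2})$, while every oblivious ZO method needs $\Omega(d\epsilon^{-2})$ calls. At $q=2$ screening gains nothing in the worst case.

The case $q=1$ arises in the black-box classification problem of Kazemi and Wang (2024), where $f_i(x)=(1+e^{y_iz_i^Tx})^{-1}$ and $y_i=\pm1$. The second moment $\frac1n\sum_i\|z_i\|^2$ bounds both $\sigma^2$ and the constant in (2) with $q=1$. The corresponding bound for $q=2$ needs fourth moments, and the one for individual smoothness needs $\max_i\|z_i\|$.

## 4 Preliminaries

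Throughout, $d\ge2$, $F^*=\inf F$ and $F(x_0)-F^*\le\Delta$. The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $I(\cdot)$ for an indicator, and $\nu(t)$ for the largest $k$ such that $2^k$ divides $t$.

For a unit vector $u$ and a smoothing parameter $\mu>0$, put
$$\partial^\mu_uf_i(x)=\frac{f_i(x+\mu u)-f_i(x-\mu u)}{2\mu},\qquad \hat\nabla f_i(x)=\sum_{j=1}^d\partial^\mu_{\mathbf e_j}f_i(x)\,\mathbf e_j.$$
The second expression is CoordSGE. With a random $u$, the first is the scalar measurement behind RandSGE, in central form.

The proximal map and the gradient mapping are
$$\mathrm{Prox}_{\eta h}(x)=\arg\min_y\Big\{h(y)+\frac{\|y-x\|^2}{2\eta}\Big\},\qquad g_\eta(x)=\frac{x-\mathrm{Prox}_{\eta h}(x-\eta\nabla f(x))}{\eta}.$$
We fix $\eta=1/(240L)$. When $h=0$, we have $g_\eta=\nabla f$.

**Definition 1** A random point $\hat x$ is $\epsilon$-accurate if $\mathbb E\|g_\eta(\hat x)\|^2\le\epsilon$.

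**Definition 2** An algorithm chooses its queries $(i,x)$, its stopping time and its output measurably from a random seed and the earlier answers. Its cost is its expected number of queries on the worst instance. It is *oblivious* if the sequence of indices $i$ depends only on the seed. The points $x$ may still be adaptive.

**Assumption 1** Inequality (2) holds for all $x,y$, with known $q\in[1,2]$ and $L>0$.

**Assumption 2** For all $x$, $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\sigma^2$.

Under Assumption 1, $f$ is $L$-smooth and each $f_i$ is $\bar L$-smooth with $\bar L=n^{1/q}L$. Any smaller valid $\bar L$ may be used. It enters only through the finite-difference tolerance
$$\gamma=3d\bar L\mu.$$

A *batch of size* $b$ means $b$ independent uniform indices if $b<n$, and all of $[n]$ if $b=n$.

## 5 Screened ZO Proximal Method (ZO-PSCREEN)

Algorithm 1 estimates $\hat\nabla f(y)-\hat\nabla f(x)$. It scores $b$ components with eight calls each and applies CoordSGE to $O(r)$ of them on average.

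**Algorithm 1** $\mathrm{Screen}(x,y,b,r)$

1. Set $A=L\|y-x\|+\gamma$ and draw a batch of size $b$.
2. Independently for each entry $i$ of the batch:
   - Draw a uniformly random orthonormal pair $u_1,u_2$, and compute
   $$\psi_i=\Big(d\sum_{l=1}^2\big(\partial^\mu_{u_l}f_i(y)-\partial^\mu_{u_l}f_i(x)\big)^2\Big)^{1/2},\qquad p_i=\min\Big\{1,\frac{r(\psi_i+\gamma)}{bA}\Big\}.$$
   - With probability $p_i$, compute $w_i=\hat\nabla f_i(y)-\hat\nabla f_i(x)$ and set $Y_i=w_i\,I(\|w_i\|\le b^{1/q}A)/p_i$. Otherwise set $Y_i=0$.
3. Return the average of the $b$ vectors $Y_i$.

If screened differences were added one step at a time, their sampling errors would accumulate over the epoch. Algorithm 2 takes differences over dyadic lags, so that each gradient estimate contains at most one difference of each lag.

Given a batch size $\mathcal B\le n$ and an epoch length $m=2^J\le\sqrt{\mathcal B}$, define for $0\le k<J$
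$$\rho_k=2^k\mathcal B^{1/q-1},\quad\theta_k=\min\{\rho_k,\rho_k^{-1}\}^{1/2},\quad b_k=\min\{n,\lceil\mathcal B\rho_k\theta_k\rceil\},\quad r_k=4^k2^{(J-k)/2}.\tag{3}$$

**Algorithm 2** ZO-PSCREEN

1. **Input:** $x_0$, $\mathcal B$, $m$, $\mu$ and the number of epochs $S$. Put $T=Sm$.
2. For $t=0,\dots,T-1$:
   - If $m$ divides $t$, let $v_t$ be the average of $\hat\nabla f_i(x_t)$ over a batch of size $\mathcal B$.
   - Otherwise let $k=\nu(t)$ and $v_t=v_{t-2^k}+\mathrm{Screen}(x_{t-2^k},x_t,b_k,r_k)$.
   - Set $x_{t+1}=\mathrm{Prox}_{\eta h}(x_t-\eta v_t)$.
3. **Output:** $\hat x$ drawn uniformly from $x_0,\dots,x_{T-1}$.

The bound on the scoring cost peaks at lag $\mathcal B^{1-1/q}$, and the bound on the CoordSGE cost peaks at the longest lag. Each decays geometrically away from its peak, so the two costs add without a logarithmic loss.

## 6 Convergence Analysis for ZO-PSCREEN

All proofs are in the Supplemental Materials. Write
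$$\mathcal E=\frac{I(\mathcal B<n)\sigma^2}{\mathcal B}+\gamma^2.$$

**Theorem 1** *Under Assumptions 1 and 2, the output of Algorithm 2 satisfies*
$$\mathbb E\|g_\eta(\hat x)\|^2\le\frac{8\Delta}{\eta T}+C\mathcal E.$$
*Each epoch uses $m$ PO calls and $O(d\mathcal B+m\mathcal B^{1/q})$ SZO calls in expectation.*

The term $m\mathcal B^{1/q}$ counts the components inspected in an epoch, and it carries no factor $d$.

**Corollary 2** *Let $T_\epsilon\ge1$, $\mathcal B=\min\{n,\lceil1+C\sigma^2/\epsilon\rceil\}$ and $\mu\le c\sqrt\epsilon/(d\bar L)$. Let $m$ be the largest power of two not exceeding $\min\{\sqrt{\mathcal B},T_\epsilon\}$. Then Algorithm 2 finds an $\epsilon$-accurate point with $O(T_\epsilon)$ PO calls and an expected number of SZO calls*
$$O\big(ds+(s^{1/q}+d\sqrt s)T_\epsilon\big).\tag{4}$$

## 7 Convergence Under PL Condition

We use the form of the PL condition in Li and Li (2018) and Kazemi and Wang (2024): for some $0<\lambda\le L$ and all $x\in\operatorname{dom}h$,
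$$\|g_\eta(x)\|^2\ge2\lambda(F(x)-F^*).\tag{5}$$

**Theorem 3** *Under Assumptions 1 and 2 and condition (5), if $m\lambda\eta\le1$, then*
$$\mathbb E[F(x_T)-F^*]\le\Big(1-\frac{\lambda\eta}4\Big)^T\Delta+\frac{C\mathcal E}\lambda.$$

**Corollary 4** *Let $\epsilon\le\Delta/2$, $\mathcal B=\min\{n,\lceil1+C\sigma^2/(\lambda\epsilon)\rceil\}$ and $\mu\le c\sqrt{\lambda\epsilon}/(d\bar L)$. Let $m$ be the largest power of two not exceeding $\min\{\sqrt{\mathcal B},L/\lambda\}$. Then $\mathbb E[F(x_T)-F^*]\le\epsilon$ is reached with an expected number of SZO calls*
$$O\Big(\Big(d\mathcal B+(\mathcal B^{1/q}+d\sqrt{\mathcal B})\frac L\lambda\Big)\log\frac\Delta\epsilon\Big).$$

## 8 Lower Bounds

**Theorem 5** *Let $q\in[1,2]$, $T_\epsilon\ge C$ and $d\ge C\log^2(sT_\epsilon)$. Consider an algorithm that returns an $\epsilon$-accurate point for every instance of (1) with $h=0$ that satisfies Assumptions 1 and 2 and has initial gap at most $\Delta$. Its cost is at least*

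*(a) $c(s+s^{1/q}T_\epsilon)$ if a query returns the value and all existing derivatives of $f_i$ at $x$;*

*(b) $c(ds+ds^{1/q}T_\epsilon)$ if a query returns $f_i(x)$ and the algorithm is oblivious;*

*(c) $c(ds+d\sqrt s\,T_\epsilon)$ if a query returns $f_i(x)$.*

Parts (a) and (c) both apply to every ZO algorithm, and together they match (4).

**Corollary 6** *Under the conditions of Theorem 5, the optimal costs for problem (1) are those in the last three rows of Table 1.*

## 9 Conclusion

Choosing components after a few function values have been seen reduces the optimal cost per proximal step from $ds^{1/q}$ to $s^{1/q}+d\sqrt s$. No algorithm does better in the range of Theorem 5. The results are worst-case statements for exact function values and known $q,L,\sigma$. We have not optimized the constants or run experiments, and we do not claim that the PL bound is optimal.

# Supplemental Materials

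## A. Analysis of ZO-PSCREEN

By $\bar L$-smoothness,
$$|\partial^\mu_uf_i(x)-\langle\nabla f_i(x),u\rangle|\le\frac{\bar L\mu}2,\qquad\|\hat\nabla f_i(x)-\nabla f_i(x)\|\le\frac{\sqrt d\bar L\mu}2\le\frac\gamma6.\tag{S1}$$

**Lemma 7** *Algorithm 1 uses at most $8b+14dr$ SZO calls in expectation. Its error $Z=\mathrm{Screen}(x,y,b,r)-(\hat\nabla f(y)-\hat\nabla f(x))$ satisfies*
$$\mathbb E\|Z\|^2\le\frac{2A^2}r+2I(b<n)\min\Big\{A^2b^{2/q-2},\frac{(2\sigma+A)^2}b\Big\}.$$

*Proof* Define $w_i$ for every $i$, whether or not it is computed. For a uniform index $i$, the assumptions and (S1) give
$$\mathbb E\|w_i\|^q\le A^q,\qquad\mathbb E\|w_i\|^2\le V:=(2\sigma+A)^2.\tag{S2}$$

*Scores.* Write $(d\sum_l\langle w_i,u_l\rangle^2)^{1/2}=Q\|w_i\|$. The law of $Q$ does not depend on $i$. We have $\mathbb EQ^2=2$, so $\mathbb EQ\le\sqrt2$.

For a standard Gaussian $g\in\mathbb R^d$, the variable $(g_1^2+g_2^2)^{1/2}$ is distributed as $\|g\|Q/\sqrt d$ with independent factors. Its reciprocal has mean $\sqrt{\pi/2}$, and $\mathbb E\|g\|^{-1}\ge d^{-1/2}$. Hence $\mathbb EQ^{-1}\le\sqrt{\pi/2}<2$.

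By (S1), each of the two differences in $\psi_i$ is within $2\sqrt d\bar L\mu$ of $\langle w_i,u_l\rangle$. Therefore
$$Q\|w_i\|\le\psi_i+\gamma\le Q\|w_i\|+2\gamma.\tag{S3}$$
The expected number of selected entries is at most $r(\sqrt2A+2\gamma)/A\le(2+\sqrt2)r$. Each costs $4d$ calls, which proves the cost bound.

*Selection error.* Put $M=b^{1/q}A$ and $\bar w_i=w_iI(\|w_i\|\le M)$. Given the batch, the $Y_i$ are independent with means $\bar w_i$. By (S3), their variances are
$$\|\bar w_i\|^2\,\mathbb E[p_i^{-1}-1]\le2bA\|w_i\|/r.$$
Summing, dividing by $b^2$ and using $\mathbb E\|w_i\|\le A$ gives $2A^2/r$. This error has conditional mean zero, so it is orthogonal to the remaining error.

*Batch error.* If $b=n$, then (S2) gives $\|w_i\|\le M$ for all $i$, and no error remains. If $b<n$, the average of the $\bar w_i$ has variance at most
$$\min\{A^qM^{2-q},V\}/b=\min\{A^2b^{2/q-2},V/b\}.$$
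Its bias is at most $A^qM^{1-q}=M/b$, and also at most $V/M$. Squaring the first bound, or multiplying the two, shows that the squared bias is at most the same minimum. ∎

Put $\delta_t=x_{t+1}-x_t$ and $e_t=v_t-\nabla f(x_t)$.

**Lemma 8** *With sums over any one epoch,*
$$\sum_t\mathbb E\|e_t\|^2\le7200\sum_t\big(L^2\mathbb E\|\delta_t\|^2+\mathcal E\big).$$

*Proof* Number the steps of the epoch $0,\dots,m-1$. Put
$$\sigma_{\mathcal B}^2=\frac{I(\mathcal B<n)\sigma^2}{\mathcal B},\qquad W_t=\mathbb E(L\|\delta_t\|+\gamma)^2+\sigma_{\mathcal B}^2,\qquad W=\sum_tW_t.$$
Let $Z_t$ be the error of the call to Algorithm 1 at step $t$, and let $k=\nu(t)$. We apply Lemma 7 conditionally on the past. Its second term vanishes if $b_k=n$. Otherwise there are two cases.

- If $\rho_k\le1$, then $b_k\ge\mathcal B\rho_k^{3/2}$. The term is at most $2A^24^{-k}\rho_k^{3/q-1}\le2\theta_kA^24^{-k}$, since $q\le2$.
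- If $\rho_k>1$, then $n>b_k\ge\mathcal B/\theta_k>\mathcal B$. Since $4^k\le\mathcal B$, the term is at most $\theta_k(16\sigma_{\mathcal B}^2+4A^24^{-k})$.

By Cauchy–Schwarz, $A^2\le2^k\sum_{l=t-2^k}^{t-1}(L\|\delta_l\|+\gamma)^2$. Consequently
$$2^k\,\mathbb E\|Z_t\|^2\le\alpha_k^2\sum_{l=t-2^k}^{t-1}W_l,\qquad\alpha_k=4\sqrt{\theta_k}+\sqrt2\cdot2^{-(J-k)/4}.\tag{S4}$$
Summing geometric series with ratio $2^{-1/4}$ gives $\sum_k\alpha_k\le58$.

Now unroll the recursion for $v_t$. An error $Z_t$ with $\nu(t)=k$ occurs exactly in $e_t,\dots,e_{t+2^k-1}$. For fixed $k$ these windows are disjoint, and so are the summation windows in (S4). In the norm $(\sum_t\mathbb E\|\cdot\|^2)^{1/2}$, lag $2^k$ therefore contributes at most $\alpha_k\sqrt W$.

The rest of $e_t$ is
$$e_0+(\hat\nabla f-\nabla f)(x_t)-(\hat\nabla f-\nabla f)(x_0).$$
By (S1) and Assumption 2, it contributes at most $\sqrt m(\sigma_{\mathcal B}+\gamma/2)\le\sqrt{2W}$. The triangle inequality gives $\sum_t\mathbb E\|e_t\|^2\le60^2W$. Finally, $W_t\le2(L^2\mathbb E\|\delta_t\|^2+\mathcal E)$. ∎

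### Proof of Theorem 1

We have $-v_t-\delta_t/\eta\in\partial h(x_{t+1})$. Convexity of $h$, smoothness of $f$, Young's inequality and $\eta L\le1/4$ give
$$F(x_{t+1})-F(x_t)\le-\langle e_t,\delta_t\rangle-\Big(\frac1\eta-\frac L2\Big)\|\delta_t\|^2\le\frac\eta2\|e_t\|^2-\frac3{8\eta}\|\delta_t\|^2.$$
The proximal map is nonexpansive, so $\|g_\eta(x_t)\|\le\|\delta_t\|/\eta+\|e_t\|$. Hence
$$F(x_{t+1})\le F(x_t)-\frac\eta8\|g_\eta(x_t)\|^2-\frac1{8\eta}\|\delta_t\|^2+\frac{3\eta}4\|e_t\|^2.\tag{S5}$$
Sum over $t$ and apply Lemma 8. Since $5400\eta L^2=3/(32\eta)$, the terms in $\|\delta_t\|^2$ can be dropped. This leaves
$$\frac\eta8\sum_t\mathbb E\|g_\eta(x_t)\|^2\le\Delta+5400\eta T\mathcal E,$$
which is the first claim.

An epoch contains $m2^{-k-1}$ calls at lag $2^k$. By Lemma 7 and (3), its expected cost is at most
$$2d\mathcal B+\sum_{k<J}\frac m{2^{k+1}}\Big(8\big(2^k\theta_k\mathcal B^{1/q}+1\big)+14d\,4^k2^{(J-k)/2}\Big)=O(d\mathcal B+m\mathcal B^{1/q}+dm^2).$$
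Since $m^2\le\mathcal B$, the second claim follows. ∎

### Proof of Corollary 2

The choices of $\mathcal B$ and $\mu$ make the second term in Theorem 1 at most $\epsilon/2$, and $\mathcal B=\Theta(s)$. Let $T$ be the least multiple of $m$ that is at least $16\Delta/(\eta\epsilon)$. Then $T=O(T_\epsilon)$ and $S=O(1+T_\epsilon/\sqrt{\mathcal B})$. The total cost $O(Sd\mathcal B+T\mathcal B^{1/q})$ is (4). ∎

### Proof of Theorem 3

Put $\vartheta=1-\lambda\eta/4$ and $\Phi_t=\mathbb E[F(x_t)-F^*]$. Insert (5) into (S5). Within an epoch, multiply step $t$ by $\vartheta^{m-1-t}\in[3/4,1]$ and sum. By Lemma 8 and $5400\eta L^2=3/(32\eta)$,
$$\Phi_m\le\vartheta^m\Phi_0+5400\eta m\mathcal E.$$
Iterate over the epochs and use $1-\vartheta^m\ge3m\lambda\eta/16$. ∎

### Proof of Corollary 4

By Theorem 3, $T=O((L/\lambda)\log(\Delta/\epsilon))$ steps suffice. By Theorem 1, their expected cost is $O(T(d\mathcal B/m+\mathcal B^{1/q}))$. Substituting $m$ gives the claim. ∎

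## B. The Hard Function

### Construction

Fix a depth $K\ge1$. Split $x$ into blocks $x^0,\dots,x^{K-1}$. Each block $k\ge1$ has dimension $d_k=d_*:=\lfloor d/(2K)\rfloor$, and block $0$ has the remaining $d_0\ge d/2$ coordinates. Put $R_k=2^{k/2}$ and $z^k=x^k/R_k$.

Arrange the nodes $j=1,\dots,2^K-1$ in a binary search tree with root $2^{K-1}$. Node $j$ has height $k=\nu(j)$. If $k\ge1$, its children are $j^\pm=j\pm2^{k-1}$. The leaves are the odd nodes. Each node carries a *key* $\xi_j\in\mathbb R^{d_k}$. We say that $x$ *hits* $j$ if $\|z^k-\xi_j\|\le1/2$.

Fix four $C^\infty$ functions on $[0,\infty)$, each constant near $0$. The first three are nonincreasing with values in $[0,1]$.

- $\chi=1$ on $[0,\frac18]$ and $\chi=0$ on $[\frac14,\infty)$.
- $\beta'\le-1$ on $[\frac18,\frac14]$ and $\beta=0$ on $[\frac12,\infty)$.
- $\kappa=1$ on $[0,4]$ and $\kappa=0$ on $[5,\infty)$.
- $U$ is nondecreasing, $U=0$ on $[0,3]$ and $U'=1$ on $[4,\infty)$.

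For a node $j$ of height $k$, put
$$\chi_j=\chi(\|z^k-\xi_j\|),\qquad\beta_j=\beta(\|z^k-\xi_j\|),\qquad\kappa_k=\kappa(\|z^k\|),$$
$$\omega_j=\frac{45+2\langle\xi_j,z^k\rangle-\|z^k\|^2}{49},\qquad D_j=\prod_{l=\lfloor k/2\rfloor}^{k-1}\chi_{j-2^l}.$$
For a leaf, $D_j=1$ and we set $P_{j^\pm}=0$. With $M_{-1}=0$ and $M_k=2M_{k-1}+2R_k$, define
$$P_j=(\kappa_k-\chi_j)\big(P_{j^-}+R_kD_j\omega_j\big)+\chi_j\big(M_{k-1}+R_k+P_{j^+}\big)+R_k\beta_j,\tag{S6}$$
$$H(x)=-P_{\rm root}(x)+\sum_{k=0}^{K-1}R_kU(\|z^k\|).$$

Thus $x$ selects the right subtree of $j$ when $z^k$ is close to $\xi_j$. The term $\omega_j$ pulls $z^k$ towards $\xi_j$, and $D_j$ switches this pull on when the left subtree is almost finished.

**Lemma 9** *Suppose that all keys have norm at most $2$. Then:*

*(i) $H(0)-\inf H\le4\cdot2^K$;*

*(ii) $\|\nabla^2H\|\le C$;*

*(iii) $\|\nabla H(x)\|\ge1/100$ unless $x$ hits the last leaf $2^K-1$.*

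*Proof* (i) We have $0\le\chi_j\le\kappa_k\le1$, and $0\le\omega_j\le1$ when $\|z^k\|\le5$. By induction,
$$0\le P_j\le M_k=2^{k+1}\sum_{l=0}^k2^{-l/2}<7\cdot2^k.$$
Since $U\ge0=U(0)$, claim (i) follows.

(ii) The functions $\chi_j,\beta_j,\kappa_k$ and $(\kappa_k-\chi_j)\omega_j$ have first and second $z$-derivatives bounded by $C$. For $l\le l'\le k$, let $X_k(l)$ and $X_k(l,l')$ be the suprema of $\|\nabla_{z^l}P_j\|$ and $\|\nabla_{z^l}\nabla_{z^{l'}}P_j\|$ over $x$ and over nodes of height $k$.

The factor $D_j$ involves $z^l$ only if $l<k\le2l+1$. Put $\tau_{k,l}=CR_kI(k\le2l+1)$, so that $\sum_k\tau_{k,l}\le C2^l$. The two weights in (S6) are nonnegative and sum to at most one. Therefore
$$\begin{aligned}
X_l(l),\ X_l(l,l)&\le C2^l,\\
X_k(l)&\le X_{k-1}(l)+\tau_{k,l}&&(k>l),\\
X_k(l,k)&\le CX_{k-1}(l)+\tau_{k,l}&&(k>l),\\
X_k(l,l')&\le X_{k-1}(l,l')+\tau_{k,l}&&(k>l').
\end{aligned}$$
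All these quantities are thus at most $C2^l$. In the variables $x$, block $(l,l')$ of $\nabla^2P_{\rm root}$ has norm at most $C2^l/(R_lR_{l'})=C2^{-(l'-l)/2}$. The row sums of these bounds are bounded, so $\|\nabla^2P_{\rm root}\|\le C$. The terms in $U$ add a bounded block-diagonal Hessian.

(iii) Suppose $\|\nabla H(x)\|<1/100$, and walk down from the root. We claim that at each visited node $j$, of height $k$, one of two cases holds:

- *right turn:* $\chi_j=1$;
- *left turn:* $\chi_j=0$, $\kappa_k=1$ and $D_j<1$.

Assume this for the ancestors of $j$, and vary only $z^k$. Up to a constant, $P_{\rm root}$ then equals
$$P_j+\sum_iR_{\nu(i)}\omega_iD_i,$$
where $i$ runs over the ancestors at which the walk turned left.

Each such $D_i$ is either constant in $z^k$ or a nonnegative multiple of $\chi_j$. To see this, suppose that $D_i$ has a factor at height $k$. If the walk turned left again between $i$ and $j$, the first such turn is at a node $i-2^l$, whose factor in $D_i$ vanishes. Otherwise $j=i-2^k$.

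Let $\varrho=\|z^k-\xi_j\|$. If $\varrho<1/8$, the turn is right. Otherwise differentiate along $u=(\xi_j-z^k)/\varrho$. When $\|z^k\|\ge3$, the norm $\|z^k\|$ decreases along $u$ at rate at least $(\|z^k\|-2)/(\|z^k\|+2)$. So $\chi_j$, $\beta_j$, $\kappa_k$ and $-U$ all have nonnegative derivatives along $u$, and $\partial_u\omega_j=2\varrho/49$.

In the derivative of (S6), the coefficient of $\partial_u\kappa_k$ is $P_{j^-}+R_kD_j\omega_j$. The coefficient of $\partial_u\chi_j$ is $M_{k-1}+R_k+P_{j^+}-P_{j^-}-R_kD_j\omega_j$. Both are nonnegative wherever these derivatives are nonzero. Dividing by $R_k$ to return to $x$ gives
$$\|\nabla H(x)\|\ge|\beta'(\varrho)|+(\kappa_k-\chi_j)D_j\frac{2\varrho}{49}+\frac13I(\|z^k\|\ge4).$$
This forces $\varrho>1/4$ and $\|z^k\|<4$, and then $D_j<1$. The claim follows.

If the walk ever turns left, consider its last left turn, at a node $j$. All later turns are right, including the one at the leaf, so $D_j=1$. This also holds if $j$ is itself a leaf. It contradicts the definition of a left turn. Hence every turn is right, and $\chi_{2^K-1}=1$. ∎

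### Dividing the function among the components

For each leaf $j$, take *shares* $a_{j,1},\dots,a_{j,n}\in\mathbb R^{d_0}$ with average $\xi_j$. Define $H_i$ by replacing $\xi_j$ with $a_{j,i}$ inside $\omega_j$, for every leaf $j$, and nowhere else.

Let $\pi_j$ be the product of the weights in (S6) along the path from the root to $j$. Then
$$H_i=H-\frac2{49}\sum_{j\ \rm odd}\pi_j(\kappa_0-\chi_j)\langle a_{j,i}-\xi_j,z^0\rangle,\qquad\frac1n\sum_iH_i=H.\tag{S7}$$

**Lemma 10** *Suppose that all keys have norm at most $2$. For $p\ge1$, $o\in\{1,2\}$ and all $x$,*
$$\Big(\frac1n\sum_i\|\nabla^o(H_i-H)(x)\|^p\Big)^{1/p}\le C\max_{j\ \rm odd}\Big(\frac1n\sum_i\|a_{j,i}-\xi_j\|^p\Big)^{1/p}.$$

*Proof* Each $\pi_j$ has one factor for each height $k\ge1$. At every node the two weights sum to at most one, and the norms of their first and second derivatives sum to at most $C$. Summing from the leaves upwards gives
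$$\sum_j\pi_j\le1,\qquad\sum_j\|\nabla_{z^l}\pi_j\|\le C,\qquad\sum_j\|\nabla_{z^l}\nabla_{z^{l'}}\pi_j\|\le C.$$
Since $\sum_lR_l^{-1}\le C$, the numbers $\Lambda_j=\pi_j+\|\nabla_x\pi_j\|+\|\nabla_x^2\pi_j\|$ satisfy $\sum_j\Lambda_j\le C$. By (S7),
$$\|\nabla^o(H_i-H)\|\le C\sum_j\Lambda_j\|a_{j,i}-\xi_j\|.$$
Minkowski's inequality finishes the proof. ∎

Put $\mathrm{pr}(j)=j-2^{\lfloor\nu(j)/2\rfloor}$. Call a leaf $t$ a *cut leaf* if $\mathrm{pr}(j)\ge t$ for all $j>t$. Let $H_i^{[t]}$ be $H_i$ with $\chi_j$ and $\beta_j$ replaced by zero for all $j\ge t$.

**Lemma 11** *There are at least $2^K/8$ cut leaves. For a cut leaf $t$:*

*(i) $H_i=H_i^{[t]}$ near every point that hits no node $j\ge t$;*

*(ii) $H_i^{[t]}(x)=H_i^\circ(x)+\langle a_{t,i},\Psi(x)\rangle$, where $H_i^\circ$ and $\Psi$ depend only on the keys and shares of nodes $j<t$.*

*Proof* Nodes of height $0$ or $1$ exclude no leaf. There are $2^{K-1-k}$ nodes of height $k\ge2$, and each has $2^{\lfloor k/2\rfloor-1}$ leaves strictly between $\mathrm{pr}(j)$ and $j$. Of the $2^{K-1}$ leaves, the number excluded is therefore at most
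$$2^{K-2}\sum_{k\ge2}2^{\lfloor k/2\rfloor-k}=\tfrac38\,2^K.$$

Claim (i) follows from the supports of $\chi$ and $\beta$.

For (ii), the data of a node $j\ge t$ can enter $H_i^{[t]}$ only through $\omega_j$. For $j>t$, this term is multiplied by $\chi_{\mathrm{pr}(j)}$, which has been set to zero. If $j$ is not a leaf, that factor lies in $D_j$. If $j$ is a leaf, it lies in $\pi_j$, because $j$ belongs to the right subtree of $j-1$. The remaining term $\omega_t$ is affine in $a_{t,i}$. ∎

## C. Proofs of the Lower Bounds

**Lemma 12** *Let $\xi$ be Gaussian in $\mathbb R^p$, with any mean and with covariance $\Sigma\preceq\mathrm{Id}/p$ such that $\operatorname{tr}\Sigma\ge1/2$. Then $\mathbb P(\|\xi-z\|\le1/2)\le e^{-p/21}$ for every $z$.*

*Proof* Since $1+y\ge2^y$ on $[0,1]$,
$$\mathbb Ee^{-p\|\xi-z\|^2/2}\le\det(\mathrm{Id}+p\Sigma)^{-1/2}\le2^{-p/4}.$$
Markov's inequality bounds the probability by $e^{p/8}2^{-p/4}\le e^{-p/21}$. ∎

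### Proof of Theorem 5

We may take $x_0=0$.

**Step 1: random instances.** Let $G=\max\{1,\lfloor c_1s\rfloor\}$ for a small absolute constant $c_1$. Form $G$ groups of $\lfloor n/G\rfloor$ indices, and put $\varphi=n/(G\lfloor n/G\rfloor)\in[1,2]$. Indices outside the groups receive zero shares.

The data of different nodes are independent, and each key has law $N(0,\mathrm{Id}/d_{\nu(j)})$. The shares of a leaf $j$ are chosen in one of two ways.

- *Sparse shares, for (a) and (b).* Choose a uniform *owner* group, independently of $\xi_j$. Put $a_{j,i}=\varphi G\xi_j$ on that group and zero elsewhere.
- *Dense shares, for (c).* Draw independent $\xi_{j,1},\dots,\xi_{j,G}\sim N(0,\mathrm{Id}/d_0)$. Put $\xi_j=G^{-1/2}\sum_g\xi_{j,g}$, and put $a_{j,i}=\varphi\sqrt G\,\xi_{j,g}$ on group $g$.

In both cases the shares average to $\xi_j$. Call the instance *regular* if all $\xi_j$ and $\xi_{j,g}$ have norm at most $2$. By Gaussian concentration, regularity fails with probability at most $(G+1)2^Ke^{-d_*/2}$.

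On a regular instance, the right side of Lemma 10 is at most $CG^{1-1/p}$ for sparse shares and $C\sqrt G$ for dense shares. Combine this with Lemma 9(ii) and integrate along segments. The $H_i$ then satisfy (2) with constant
$$\ell=CG^{1-1/q}\ \text{(sparse)},\qquad\ell=C\sqrt G\ \text{(dense)}.$$
Their gradient variance is at most $CG$, and it is zero if $G=1$.

Put $\zeta=200\sqrt\epsilon$ and
$$f_i(x)=\frac{\ell\zeta^2}L\,H_i\Big(\frac{Lx}{\ell\zeta}\Big).$$
On regular instances Assumption 1 holds, and Assumption 2 holds if $c_1$ is small enough.

Let $K$ be the largest integer with $4\cdot2^K\ell\zeta^2/L\le\Delta$. Assume $K\ge1$; Step 5 treats the other case. Then the initial gap is at most $\Delta$, and $2^K=\Theta(T_\epsilon/\ell)$ with $2^K\le T_\epsilon$. By Lemma 9(iii), $\|\nabla f\|^2\ge4\epsilon$ at every point whose rescaling does not hit the last leaf. From now on we work in the rescaled variables.

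**Step 2: an auxiliary run.** Let $\Gamma\ge2^K/8$ be the number of cut leaves. Run the algorithm through $\Gamma$ stages, one for each cut leaf in increasing order. In the stage of leaf $t$, answer queries with $H_i^{[t]}$. With $d'=\lfloor d_0/2\rfloor$, end the stage according to the following table.

| Case | The stage ends after | $n_0$ |
|---|---|---|
| (a) | its first query to the owner of $t$ | $G/2$ |
| (b) | its $d'$-th query to the owner of $t$ | $Gd'/2$ |
| (c) | its $(Gd')$-th query | $Gd'$ |

We do not condition on regularity. By Lemma 11(ii), at the start of a stage the data of the nodes $j\ge t$ are independent of the seed, the past run and the data of earlier nodes.

Conditionally on the past, each stage lasts at least $n_0$ queries with probability at least $1/2$:

- In (a), until the owner is queried, the run agrees with one in which all shares of $t$ are zero. That run is independent of the owner, and its first $\lfloor n_0\rfloor$ queries touch at most half of the groups.
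- In (b), the next $\lfloor n_0\rfloor$ indices are fixed by the seed. At most half of the groups receive $d'$ of them.
- In (c), the length is exactly $n_0$.

The number of such long stages stochastically dominates a $\mathrm{Bin}(\Gamma,1/2)$ variable. So with probability at least $1/2$, the stages together take at least $\Gamma n_0/2$ queries. If the algorithm stops earlier, we continue with dummy queries for this count, following its index sequence in case (b). Put $N=\Gamma n_0/4$.

**Step 3: hits are unlikely.** Consider any moment during the stage of $t$. Condition on the seed, all owners, the data of nodes $j<t$ and the answers so far. The keys of nodes $j>t$ still have their prior law. The key $\xi_t$ is also Gaussian, because conditioning a Gaussian vector on successively chosen linear measurements gives the usual Gaussian conditional law. Its covariance is as follows.

- In (a), it is $\mathrm{Id}/d_0$.
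- In (b), it is $(\mathrm{Id}-\Pi)/d_0$, where $\Pi$ is an orthogonal projection of rank at most $d'$.
- In (c), each answer reveals at most one linear functional of one $\xi_{t,g}$. The covariance is $(Gd_0)^{-1}\sum_g(\mathrm{Id}-\Pi_g)$, where the orthogonal projections $\Pi_g$ have total rank at most $Gd'$.

Lemma 12 applies in each case. Thus the next query, or an output made at that moment, hits a node $j\ge t$ with probability at most $2^Ke^{-d_*/21}$. The probability of such a hit among at most $N$ queries and the subsequent output is at most $(N+1)2^Ke^{-d_*/21}$.

We have $N\le dsT_\epsilon$ and $K\le2\log T_\epsilon$. If $d\ge C_2\log^2(sT_\epsilon)$, then $d/(2K)\ge\sqrt{C_2d}/4$. For a large absolute constant $C_2$, the probability of a hit and the probability of irregularity are therefore each at most $1/20$.

**Step 4: conclusion.** Suppose that the cost of the algorithm is at most $N/10$. By Markov's inequality, the probability that the instance is regular and the real run exceeds $N$ queries is at most $1/10$. By Lemma 11(i), the real and auxiliary runs agree until a hit as in Step 3 occurs or the stages are exhausted.

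Hence, with probability at least
$$\frac12-\frac1{20}-\frac1{20}-\frac1{10}=0.3,$$
the instance is regular, the algorithm stops before the last stage ends, and its output does not hit the last leaf. Some regular instance therefore has $\mathbb E\|\nabla f(\hat x)\|^2\ge1.2\epsilon$, a contradiction. The cost is thus at least $c\,n_02^K\ge c\,n_0(1+T_\epsilon/\ell)$.

**Step 5: the case $K<1$.** Here $T_\epsilon=O(\ell)$, so it suffices to prove a lower bound $c\,n_0$. Take $d_0=d$ and a single key $\xi$, with shares $a_i$ as in Step 1. Put
$$f_i(x)=\frac L2\|x\|^2-\zeta\langle a_i,x\rangle.$$
On regular instances both assumptions hold. The gap is at most $2\zeta^2/L\le\Delta$, since $T_\epsilon\ge C$. Moreover $\|\nabla f(x)\|=\zeta\|Lx/\zeta-\xi\|$, which exceeds $\zeta/2$ unless $Lx/\zeta$ hits the key. The components already have the form in Lemma 11(ii). Steps 2–4 therefore apply with one stage and give the bound $c\,n_0$.

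In all cases the cost is at least $c\,n_0(1+T_\epsilon/\ell)$. Since $G=\Theta(s)$, the pair $(n_0,\ell)$ has order $(s,s^{1-1/q})$ in (a), $(ds,s^{1-1/q})$ in (b), and $(ds,\sqrt s)$ in (c). These give the three stated bounds. ∎

### Proof of Corollary 6

For general ZO algorithms, combine Corollary 2 with Theorem 5(a) and (c).

For oblivious algorithms, omit the scores in Algorithm 1 and set every $p_i=1$. The indices then depend only on the seed, and the error bound of Lemma 7 still holds. An epoch uses $O(\mathcal B+m\mathcal B^{1/q})$ CoordSGE evaluations. With the parameters of Corollary 2, the total is $O(s+s^{1/q}T_\epsilon)$ evaluations of $2d$ calls each. This matches Theorem 5(b).

Replacing each CoordSGE evaluation by an exact gradient gives the first-order upper bound, which matches Theorem 5(a). ∎
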